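# How much can a generalized independent chain gain over importance sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized independent chain (GIC) draws candidates from a fixed proposal density and accepts them by an arbitrary rule that preserves the target density. If the rule satisfies the Hastings symmetry condition, the chain is known never to have smaller asymptotic variance than importance sampling. We study what happens without this condition, for positive densities on a subset of a Euclidean space. We show that some GIC beats importance sampling for some function if and only if the proposal differs from the target. The largest possible ratio of asymptotic variances, over all chains and functions, is determined within a factor 5 for every target and proposal. It is determined exactly when enough of the target mass has importance weight at least 4. In particular, if the importance weights have essential infimum 0 and essential supremum $w^*\ge4$, the largest ratio is $w^*$. We also give a lower bound for the asymptotic variance of a GIC in terms of independent sampling from the target.

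Key words: Asymptotic variance, generalized independent chain, importance sampling, Markov chain Monte Carlo algorithms, nonreversible chain.

## 1 Introduction

Consider two strictly positive probability densities, a target $\pi$ and a proposal $p$, on a subset $\mathcal X$ of a Euclidean space. Put $w=\pi/p$, and let $w_*$ and $w^*$ be the essential infimum and supremum of $w$. Gåsemyr (2002) introduced the generalized independent chain (GIC). In state $x$, this chain draws a candidate $y$ from $p$, moves to $y$ with probability $\alpha(x,y)\in(0,1]$, and otherwise stays at $x$. Every GIC in this paper is required to have $\pi$ as stationary distribution, which means that

$$\pi(x)\int\alpha(x,y)p(y)dy=p(x)\int\pi(y)\alpha(y,x)dy\quad\text{for almost all }x.\tag{1}$$

The chain is of the Hastings type, or reversible, if $w(x)\alpha(x,y)$ is symmetric.

Theorem 6 of Gåsemyr (2002) says that at stationarity a proposed value $y$ occurs on average exactly $w(y)$ times in the chain. No symmetry is needed for this. It is therefore tempting to regard every GIC as importance sampling with noise added to the weights, and to expect it to be the less efficient method. The efficiency results of that paper for GIC's concern the Hastings type only. We ask whether a general GIC can beat importance sampling, and if so, by how much.

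Let $h\in L^2(\pi)$ be centered, so that $E_\pi h=0$. For a GIC $\{X^t\}$ started in $\pi$, put

$$\sigma^2=\liminf_{n\to\infty}\frac1n\operatorname{var}\Big(\sum_{t=1}^nh(X^t)\Big),\qquad\sigma_\pi^2=\int h^2\pi,\qquad\sigma_{IS}^2=\int h^2w\pi.$$

The last two quantities are the asymptotic variances of independent sampling from $\pi$ and of self-normalized importance sampling from $p$. The GIC and importance sampling both use one candidate per iteration.

Example 1. The independent chain (IC) has $\alpha_{IC}(x,y)=\min(1,w(y)/w(x))$, see Liu (1996). Deligiannidis and Lee (2018, section 3.2) prove that it satisfies $\sigma^2\ge\sigma^2_{IS}$. By the ordering of Peskun (1973) and Tierney (1998), no GIC of the Hastings type has smaller asymptotic variance than the IC. Hence $\sigma^2\ge\sigma_{IS}^2$ for all chains of the Hastings type.

Example 2. Let $\pi$ and $p$ be constant on each of three unit intervals, with values $(9,1,3)/13$ and $(3,1,9)/13$ respectively. Accept a candidate precisely when it lies in the next interval in the cyclic order $1\to2\to3\to1$. Each of the three moves has stationary probability $9/169$, so (1) holds. For $h=(-1,18,-3)$, formula (4) below with $g=(13,26,0)$ gives

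$$\sigma^2=342/13,\qquad\sigma_{IS}^2=\sigma_\pi^2=360/13.$$

Thus importance sampling is beaten. The inequality persists if $\alpha$ is made positive by mixing in a small multiple of $\alpha_{IC}$.

Our main inequality, theorem 2, states that every GIC satisfies

$$(\sigma^2+\sigma_\pi^2)\int\max(\pi,cp)\ \ge\ \sigma_{IS}^2+c\,\sigma_\pi^2\qquad\text{for all }c\ge4.\tag{2}$$

In particular, $\sigma^2\ge\sigma^2_{IS}/\max(w^*,4)$. A construction based on cyclic acceptance rules shows that this last bound is best possible for every pair $\pi,p$ with $w_*=0$ and $w^*\ge4$. The same construction beats importance sampling whenever $p\ne\pi$. When $p=\pi$, on the other hand, no acceptance rule improves on accepting every candidate. This requires a separate argument, given in theorem 1.

It is well known that a nonreversible chain is at least as efficient as its reversible part; see Sun, Gomez and Schmidhuber (2010) and Chen and Hwang (2013). Bierkens (2016) constructs nonreversible acceptance rules. These results do not say how far one can get with a given independent proposal. The comparisons with importance sampling in Deligiannidis and Lee (2018) and Franks and Vihola (2020) assume reversibility. In the importance Markov chain of Andral et al. (2024), the integer weights are drawn independently given the candidates, so that they do only add noise.

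The closest bound we know that does not require reversibility is theorem 2.5 of Brown, Rosenthal and Zhou (2026). It bounds the variance in the central limit theorem from below by $\int h^2r(1-r)^{-1}\pi$, where $r(x)$ is the holding probability. By (1), a GIC has $1-r\le\min(1,1/w)$, which gives the lower bound $\int h^2(w-1)_+\pi$. This vanishes for functions supported on $\{w\le1\}$, and gives no bound on $\sigma^2_{IS}/\sigma^2$.

Section 2 reduces lower bounds for $\sigma^2$ to inequalities between quadratic forms, and treats proposals close to the target. Section 3 proves (2). Section 4 contains the construction and the results on the following quantity, and section 5 discusses what remains open.

**Definition 1** *The maximal gain for the pair $\pi,p$ is $\Gamma=\sup\sigma^2_{IS}/\sigma^2$. The supremum is taken over all GIC's and all centered $h\in L^2(\pi)$ with $0<\sigma^2_{IS}<\infty$.*

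We use the same symbol for a density and its distribution. All proofs are given in the main text. The proof of lemma 3 is an elementary verification, and may be postponed on a first reading.

## 2 The asymptotic variance of a GIC

### 2.1 Reduction to a quadratic form

Let $K$ be the transition operator of a GIC, and put $L=I-K$. Thus

$$Lg(x)=\int\alpha(x,y)(g(x)-g(y))p(y)dy.$$

With norm and inner product taken in $L^2(\pi)$, define

$$\mathcal E(g)=\iint(g(x)-g(y))^2\alpha(x,y)\pi(x)p(y)dxdy=2\langle g,Lg\rangle.$$

The second equality follows from (1). If $g$ is bounded, then (1) also gives

$$|Lg|\le\sup g-\inf g,\qquad w|Lg|\le\sup g-\inf g.\tag{3}$$

The martingale differences $g(X^t)-Kg(X^{t-1})$ have variance

$$V(g)=\|g\|^2-\|Kg\|^2=\mathcal E(g)-\|Lg\|^2.$$

Their sum over $t=1,\dots,n$ differs from $\sum_{t=0}^{n-1}Lg(X^t)$ by $g(X^n)-g(X^0)$. Hence we have the standard formula

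$$\sigma^2+\sigma_\pi^2=\mathcal E(g)\qquad\text{if }h=Lg,\ g\in L^2(\pi).\tag{4}$$

For lower bounds we need not assume that $h$ is of this form.

**Lemma 1** *Let $q\ge0$ be a function such that $\mathcal E(g)\ge\int q\,(Lg)^2\pi$ for all bounded $g$. Then $\sigma^2+\sigma_\pi^2\ge\int qh^2\pi$ for all centered $h\in L^2(\pi)$.*

Proof: By approximation and Fatou's lemma, the hypothesis extends to all $g\in L^2(\pi)$. Put $g_j=\sum_{i<j}K^ih$ and $\bar g_n=n^{-1}\sum_{j=1}^ng_j$. Conditioning successively on $X^1,\dots,X^n$ gives

$$\operatorname{var}\Big(\sum_{t=1}^nh(X^t)\Big)=\|g_n\|^2+\sum_{j=1}^{n-1}V(g_j)\ge\sum_{j=1}^nV(g_j)\ge nV(\bar g_n).$$

The last step holds because $V$ is a nonnegative quadratic form, and therefore convex.

Since $\alpha>0$, only constants are fixed by $K$. The mean ergodic theorem then shows that

$$L\bar g_n=h-n^{-1}\sum_{j=1}^nK^jh\to h\quad\text{in }L^2(\pi).$$

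Now use $V(\bar g_n)\ge\int q(L\bar g_n)^2\pi-\|L\bar g_n\|^2$, and apply Fatou's lemma along a subsequence that realizes the lower limit defining $\sigma^2$. •

### 2.2 Proposals close to the target

If $p=\pi$, a chain of the Hastings type cannot benefit from rejecting candidates. A nonreversible chain might conceivably use rejections to create negative correlations that reduce $\sigma^2$. The first theorem excludes this.

**Theorem 1** *Every GIC satisfies $\sigma^2\ge(2w_*-1)\sigma_\pi^2$. In particular, $\sigma^2\ge\sigma^2_\pi$ if $p=\pi$.*

Proof: We may assume $w_*>0$. Apply lemma 2 below with $\nu=\pi$ and $\kappa(x,y)=w_*\alpha(x,y)/w(y)$. The balance condition of that lemma is (1), and $G=w_*L$. Hence $\mathcal E(g)\ge2w_*\|Lg\|^2$, and lemma 1 applies. •

**Lemma 2** *Let $\nu$ be a probability measure, and let $\kappa(x,y)\in[0,1]$ satisfy $\int\kappa(x,y)\nu(dy)=\int\kappa(y,x)\nu(dy)$ for $\nu$-almost all $x$. Put*

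$$Gg(x)=\int\kappa(x,y)(g(x)-g(y))\nu(dy).$$

*Then $\|Gg\|^2\le\langle g,Gg\rangle$ in $L^2(\nu)$ for all bounded $g$.*

Proof: Put $s=2\kappa-1$ and

$$Tg(x)=\int s(x,y)(g(x)-g(y))\nu(dy).$$

By the balance condition, the adjoint $T^*$ is given by the same formula with $s(y,x)$ in place of $s(x,y)$. Both operators annihilate constants. Hence both take their values among the functions with mean zero.

Let $g\ne0$ have mean zero, and put $b=\|g\|_\infty$. The function $z\mapsto\int|z-g(y)|\nu(dy)$ is convex and equals $b$ at $z=\pm b$. It is therefore at most $b$ on $[-b,b]$. Since $|s|\le1$, we get $\|Tg\|_\infty\le b$, and likewise $\|T^*g\|_\infty\le b$.

Iterating gives $\langle g,(T^*T)^ng\rangle\le b^2$ for all $n$. Jensen's inequality for the spectral measure of $T^*T$ now yields

$$\big(\|Tg\|^2/\|g\|^2\big)^n\le b^2/\|g\|^2.$$

Letting $n\to\infty$, we obtain $\|Tg\|\le\|g\|$. Since $Tg=2Gg-g$, this is the asserted inequality. Adding a constant to $g$ changes neither side of it. •

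The passage from the supremum norm to the $L^2$ norm is a device of Krein (1947) and Lax (1954). On a finite space, the lemma says that the Laplacian matrix $G$ of a balanced directed graph on $n$ vertices, with weights in $[0,1]$, satisfies $G^\top G\preceq(n/2)(G+G^\top)$. For undirected graphs this is the familiar fact that the Laplacian eigenvalues are at most $n$.

## 3 A lower bound in terms of importance sampling

Theorem 1 is empty when $w_*\le1/2$. The next result has no such restriction, and allows unbounded weights. For $c>0$ define

$$m(c)=\int\max(\pi,cp)=c+\int(\pi-cp)_+.$$

**Theorem 2** *For every GIC, every centered $h\in L^2(\pi)$ and every $c\ge4$,*

$$m(c)(\sigma^2+\sigma_\pi^2)\ge\sigma_{IS}^2+c\,\sigma_\pi^2.$$

Proof: Put

$$v=w/c,\qquad\rho=v/(1+v),\qquad M=m(c)/c=\int\max(1,v)p.$$

Then $M\ge1$ and $\int vp\le1/4$. By (1), the measure

$$F(dx,dy)=v(x)\alpha(x,y)p(x)p(y)dxdy$$

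has equal marginals. We will prove that for any bounded functions $f$ and $g$, with $d=g-f$,

$$\iint\big[d(x)^2-(f(x)-g(y))^2\big]F(dx,dy)\le M\int\rho d^2p.\tag{5}$$

To see that this suffices, let $g$ be bounded and choose $d=(1+v)Lg/M$, which is bounded by (3). The left-hand side of (5) is then

$$2\int vd\,(Lg)\,p-\mathcal E(g)/c=2M\int\rho d^2p-\mathcal E(g)/c.$$

Hence $\mathcal E(g)\ge cM\int\rho d^2p$. This is the inequality $m(c)\mathcal E(g)\ge\int(c+w)(Lg)^2\pi$, and the theorem follows from lemma 1.

We first eliminate $\alpha$ from (5). Call $x$ *light* if $v(x)\le1/3$ and *heavy* otherwise, and let $\mathcal H$ be the set of heavy points. Split $d^2=a+b$ by putting

$$b=\rho d^2\text{ at light points},\qquad b=d^2\text{ at heavy points}.$$

For a pair $x,y$, unprimed functions are evaluated at $x$ and primed ones at $y$. Put

$$X=|f-g'|,\qquad Y=|f'-g|,\qquad\Phi(x,y)=v(a+b'-X^2)_++v'(a'+b-Y^2)_+.$$

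Since $F$ has equal marginals, we may replace $d(x)^2$ by $a(x)+b(y)$ on the left-hand side of (5). Since $0\le\alpha\le1$, that side is at most $\frac12\iint\Phi\,pp'$.

Next define

$$B(x,y)=\begin{cases}\max(1,v')\rho d^2&\text{if }x\text{ is light},\\v'd^2&\text{if }x\text{ is heavy},\end{cases}$$

and $\Delta(x,y)=\Phi(x,y)-B(x,y)-B(y,x)$. From $M\ge1$ and $\int vp\le1/4$ we get

$$\iint B\,pp'\le M\int\rho d^2p-\int_{\mathcal H}(\rho-\tfrac14)d^2p.$$

Hence (5) follows if we show that

$$\tfrac12\iint\Delta\,pp'\le\int_{\mathcal H}(\rho-\tfrac14)d^2p.\tag{6}$$

The function $\Delta$ can be positive, so (6) depends on cancellation between pairs. Let $I(x)$ be the interval with endpoints $f(x)$ and $g(x)$, and let $D=|d|$ be its length. Define the sign of $x$ as $\epsilon=1$ if $d\ge0$, and $\epsilon=-1$ otherwise. Let $\ell$ be the length of $I\cap I'$, and put

$$N(x,y)=3\min(v,\tfrac13)\min(v',\tfrac13)\,\epsilon\epsilon'\ell^2.$$

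Writing $\ell^2$ as a double integral of indicator functions, we see that

$$\iint N\,pp'=3\iint\Big[\int\min(v(x),\tfrac13)\epsilon(x)1_{I(x)}(z_1)1_{I(x)}(z_2)p(x)dx\Big]^2dz_1dz_2\ge0.\tag{7}$$

For light $x$, define the tent function

$$t_x(z)=\min(v|z-f|,|z-g|)\quad\text{for }z\in I(x),$$

and $t_x(z)=0$ elsewhere. Its maximum is $\rho D$ and its integral is $\rho D^2/2$. For heavy points, put

$$\lambda=(3\min(v,1)-1)/2\in(0,1].$$

Let $J_\pm(z)$ be the integral of $t_x(z)p(x)$ over the light points of sign $\pm$. Let $J<\infty$ be the supremum of $J_\pm(z)$ over $z$ and both signs, and put $\Lambda=\int_{\mathcal H}\lambda Dp$. By (7) and lemma 3 below, for every $z$ and either sign,

$$\tfrac12\iint\Delta\,pp'\le\tfrac12\iint(\Delta+N)\,pp'\le-J_\pm(z)^2+2J\Lambda.$$

Optimizing over $z$ and the sign, we obtain

$$\tfrac12\iint\Delta\,pp'\le-J^2+2J\Lambda\le\Lambda^2.$$

Finally, $\lambda^2/(\rho-\frac14)\le4v$ on $\mathcal H$. Indeed, for $v\le1$ the left-hand side equals $(3v-1)(1+v)\le4v$, and for $v>1$ it is at most 4. Hence, by the Cauchy–Schwarz inequality,

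$$\Lambda^2\le\Big(4\int vp\Big)\int_{\mathcal H}(\rho-\tfrac14)d^2p\le\int_{\mathcal H}(\rho-\tfrac14)d^2p.$$

This proves (6). •

**Lemma 3** *With the notation of the preceding proof, the symmetric function $\Delta+N$ satisfies the following bounds.*

- *(i) If $x$ and $y$ are light and have the same sign, then $\Delta+N\le-2t_x(z)t_y(z)$ for every $z$.*
- *(ii) If $x$ is light, $y$ is heavy and they have opposite signs, then $\Delta+N\le2\lambda'\int_{I'}t_x(z)dz$.*
- *(iii) If neither $(x,y)$ nor $(y,x)$ is covered by (i) or (ii), then $\Delta+N\le0$.*

Proof: We always have $\ell\le\min(D,D')$, and by the Cauchy–Schwarz inequality

$$vX^2+v'Y^2\ge\frac{vv'}{v+v'}(X+Y)^2.\tag{8}$$

If the signs are equal, then

$$X\ge\ell,\qquad Y\ge\ell,\qquad X+Y\ge D+D',\qquad|z-f|\le X\text{ for }z\in I\cap I'.\tag{9}$$

If the signs are opposite, then $X$ and $Y$ are the distances between corresponding endpoints of $I$ and $I'$. Hence $r=D-\ell$ and $r'=D'-\ell$ satisfy $r+r'\le X+Y$, and (8) gives

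$$vX^2+v'Y^2\ge\frac{vv'}{v+v'}(r^2+r'^2).\tag{10}$$

For $v'<1$, another application of the Cauchy–Schwarz inequality gives

$$\frac{D^2}{1+v}\le\frac{r^2}{v+v'}+\frac{\ell^2}{1-v'}.\tag{11}$$

*Both points light.* Here $N=3vv'\epsilon\epsilon'\ell^2$. Resolving the two positive parts in $\Phi$ shows that $\Delta$ is the largest of

$$\begin{aligned}\Delta_0&=-\rho D^2-\rho'D'^2,\\\Delta_1&=-vX^2-(1-v)\rho'D'^2,\\\Delta_2&=-v'Y^2-(1-v')\rho D^2,\\\Delta_3&=v'\rho D^2+v\rho'D'^2-vX^2-v'Y^2.\end{aligned}$$

Suppose the signs are opposite. The first three expressions are nonpositive. By (10), (11) and the symmetric counterpart of (11),

$$\Delta_3\le vv'\ell^2\Big(\frac1{1-v}+\frac1{1-v'}\Big)\le3vv'\ell^2=-N.$$

Suppose instead that the signs are equal, and put $P=t_x(z)t_y(z)$. Then $P\le\rho\rho'DD'$, and by (9) also $P\le vX\rho'D'$. We must show that $\Delta_i+N+2P\le0$ for each $i$.

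Since $\rho,\rho'\le1/4$, we have $-\Delta_0\ge2\sqrt{\rho\rho'}DD'\ge8\rho\rho'DD'$. Since $v\le4\rho/3$ and $v'\le4\rho'/3$, we have $N+2P\le(16/3+2)\rho\rho'DD'$. This settles $i=0$.

For $i=1$, use $1-v\ge2v$ and $N\le v\min(X,D')^2$ to get

$$-(\Delta_1+N+2P)\ge v\big[X^2-\min(X,D')^2+2\rho'D'(D'-X)\big].$$

The bracket is clearly nonnegative if $X\le D'$. If $X>D'$, it equals $(X-D')(X+D'-2\rho'D')\ge0$. The case $i=2$ is symmetric.

For $i=3$, we may assume $v\le v'$. By (8) and (9),

$$\Delta_3+2P\le vv'(D+D')^2\Big(\frac1{1+v}-\frac1{v+1/3}\Big)\le-\tfrac34vv'(D+D')^2\le-N.$$

*The point $x$ light and $y$ heavy.* Here $N=v\epsilon\epsilon'\ell^2$ and

$$\Delta=(\rho D^2+vD'^2-vX^2)_++v'(\rho D^2-Y^2)_+-\max(1,v')\rho D^2-vD'^2.$$

Regard this as a function $\Delta(v')$, with all other quantities fixed. It is affine and nondecreasing on $[1/3,1]$, and nonincreasing on $[1,\infty)$. Hence

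$$\Delta\le(1-\lambda')\Delta(1/3)+\lambda'\Delta(1)\le\Delta(1),\tag{12}$$

where

$$\Delta(1)=\max\{-\rho D^2-vD'^2,\ -vX^2,\ -Y^2-vD'^2,\ \rho D^2-vX^2-Y^2\}.$$

Suppose the signs are equal. By (9), the first three entries are at most $-v\ell^2$. By (8) with $v'=1$ and (9), the last one is at most

$$\rho D^2-\rho(D+D')^2\le-3\rho\ell^2\le-v\ell^2.$$

Thus $\Delta+N\le0$.

Suppose the signs are opposite. Of the four entries in the corresponding formula for $\Delta(1/3)$, only $\rho D^2/3-vX^2-Y^2/3$ can be positive. By (10) and (11) with $v'=1/3$, it is at most $v\ell^2/2$. Hence $\Delta(1/3)\le v\ell^2=-N$.

Every point of $I\setminus I'$ lies within distance $X$ of $f$ or within distance $Y$ of $g$. Therefore $2\int_{I\setminus I'}t_x\le vX^2+Y^2$. Since $\rho D^2=2\int_It_x$, this gives $\Delta(1)\le2\int_{I'}t_x$. Inserting these two bounds in (12) proves (ii).

*Both points heavy.* Here $N=\epsilon\epsilon'\ell^2/3$ and

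$$\Delta=-v\min(D'^2,X^2)-v'\min(D^2,Y^2).$$

For opposite signs, both $\Delta$ and $N$ are nonpositive. For equal signs, (9) gives $\Delta\le-(v+v')\ell^2\le-N$. •

## 4 Cyclic chains and the maximal gain

### 4.1 Construction of the chains

We now extend the idea of example 2. The function $h$ will be large on a rare set $S$. After each visit to $S$, the chain is forced to pass through a long sequence of sets on which $h$ is slightly negative. The total contribution from these sets nearly cancels the expected contribution from $S$. Importance sampling, having independent terms, cannot produce such a cancellation.

By the essential range of $w$ we mean the support of its distribution under $p$.

**Theorem 3** *Let $u>0$ belong to the essential range of $w$, and let $A$ be a set with $\pi(A)=u\,p(A^c)$. Then there is a sequence of GIC's and bounded centered functions, with $0<\sigma^2_{IS}<\infty$, along which*

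$$\sigma^2/\sigma^2_{IS}\to p(A)/\pi(A),\qquad\sigma_\pi^2/\sigma^2_{IS}\to1/u.$$

Proof: The assumption implies $0<p(A)<1$. Fix $n\ge2$ and $\varepsilon\in(0,u)$. Since $\pi$ and $p$ have no atoms, we can choose disjoint sets $S_0,C_0,\dots,C_n$ of positive probability, on each of which $w$ and $1/w$ are bounded, such that

$$|w-u|<\varepsilon\text{ on }S_0,\qquad|p(C_0)-p(A^c)|<\varepsilon,\qquad|\pi(C_n)-\pi(A)|<\varepsilon.$$

Put $r=\min\{\pi(C_n),(u-\varepsilon)p(C_0)\}$, and note that $r\to\pi(A)$ as $\varepsilon\to0$. Let $S\subset S_0$ have $p(S)=\delta$, and arrange the sets in the cycle

$$S\to C_0\to C_1\to\dots\to C_n\to S.$$

For a set $C$ in the cycle, let $\chi_C$ be the density $p$ conditioned on $C$. The exception is $C=C_n$, where we take $\pi$ conditioned on $C_n$. If $x\in C$ and $y$ lies in the successor $C'$ of $C$, define $\alpha$ by

$$\pi(x)p(y)\alpha(x,y)=\delta r\,\chi_C(x)\chi_{C'}(y).$$

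Put $\alpha=0$ for all other pairs. For $x\in C$, both sides of (1) equal $\delta r\chi_C(x)$, and outside the cycle both vanish.

For moves out of $S$ we have $\alpha=r/(w(x)p(C_0))\le1$. For moves into $S$ we have $\alpha=r/\pi(C_n)\le1$. For the remaining moves, $\alpha=O(\delta)$ uniformly. Thus $\alpha\le1$ when $\delta$ is small.

Let $g=j/n$ on $C_j$, let $g=1$ on $S$ and $g=0$ elsewhere, and put $h=Lg$. Then

$$wh=r\text{ on }S,\qquad wh=-\frac{\delta r}{np(C_j)}\text{ on }C_j\quad(j<n),$$

and $h=0$ elsewhere. Consequently

$$\sigma_{IS}^2=\delta r^2+O(\delta^2),\qquad\sigma_\pi^2=r^2\int_S\frac pw+O(\delta^2).$$

By (4), we also have

$$\sigma^2+\sigma_\pi^2=\mathcal E(g)=\delta r(1+1/n).$$

Let first $\delta\to0$, and then $\varepsilon\to0$ and $n\to\infty$. We obtain $\sigma_\pi^2/\sigma_{IS}^2\to1/u$ and

$$\frac{\sigma^2}{\sigma^2_{IS}}\to\frac1{\pi(A)}-\frac1u=\frac{p(A)}{\pi(A)}.$$

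To make the acceptance probabilities positive, replace $\alpha$ by $(1-\eta)\alpha+\eta\alpha_{IC}$. Keep $g$, and again put $h=Lg$. Condition (1) is preserved, and by (3) and (4) the three variances are continuous in $\eta$. Choosing $\eta$ small enough for each member of the sequence completes the proof. •

Theorem 3 gives cases in which both lower bounds are asymptotically attained.

For theorem 1, suppose that $w_*>1/2$ and $\pi(w=w_*)\ge1/2$. Take $u=w_*$, and choose $A^c\subset\{w=w_*\}$ with $\pi(A^c)=1/2$. Then $\sigma^2/\sigma_\pi^2\to2w_*-1$.

For theorem 2, suppose that $\{w>c\}\subset A\subset\{w\ge c\}$, and that $u=\pi(A)/p(A^c)$ is a positive point of the essential range of $w$. Then $m(c)=\pi(A)(1+c/u)$. After division by $\sigma^2_{IS}$, both sides of the inequality tend to $1+c/u$.

### 4.2 The maximal gain

Define

$$\gamma=\sup\{\pi(A)/p(A):\ p(A)>0,\ \pi(A)\ge w_*\,p(A^c)\}.$$

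We have $1\le\gamma\le w^*$, and $\gamma=w^*$ if $w_*=0$. Infinite values are allowed.

**Theorem 4** *For any pair of positive densities $\pi,p$ the following hold.*

- *(i) $\gamma\le\Gamma\le5\gamma$, and $\Gamma\le\max(w^*,4)$.*
- *(ii) If $w_*=0$ and $w^*\ge4$, then $\Gamma=w^*$.*
- *(iii) If $w_*>0$ and $\pi(w\ge4)\ge w_*\,p(w<4)$, then $\Gamma=\gamma$.*
- *(iv) $\Gamma=1$ if $p=\pi$ almost everywhere, and $\Gamma>1$ otherwise.*

Proof: We first prove $\Gamma\ge\gamma$. Let $A$ be admissible in the definition of $\gamma$. There is a point $u>0$ in the essential range of $w$ such that $\pi(A)\ge up(A^c)$. Indeed, if $w_*>0$ we take $u=w_*$, and if $w_*=0$ the essential range contains arbitrarily small positive points. Put

$$\theta=u/(\pi(A)+up(A))\in(0,1].$$

By the convexity theorem of Lyapunov (1940), the range of the nonatomic vector measure $(\pi,p)$ is convex. Hence there is a set $A_1$ with $\pi(A_1)=\theta\pi(A)$ and $p(A_1)=\theta p(A)$. This set satisfies $\pi(A_1)=up(A_1^c)$, and theorem 3 gives $\Gamma\ge\pi(A)/p(A)$.

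If $w^*<\infty$, take $c=\max(w^*,4)$ in theorem 2. Then $m(c)=c$, so that $\sigma_{IS}^2\le c\sigma^2$. This proves the last assertion of (i). It also proves (ii), and the rest of (i) in the case $w_*=0$.

Now assume $w_*>0$. Let $\nu=\pi+w_*p$, and put

$$c=\sup\{z:\nu(w\ge z)\ge w_*\}\in(0,\infty).$$

Then $\nu(w>c)\le w_*\le\nu(w\ge c)$. Since $\nu$ has no atoms, there is a set $A$ with $\{w>c\}\subset A\subset\{w\ge c\}$ and $\nu(A)=w_*$. The last equation says that $\pi(A)=w_*p(A^c)$, so $\pi(A)/p(A)\le\gamma$.

Put $e(c)=m(c)-c$, which is nonincreasing in $c$. From $m(c)=\pi(A)+cp(A^c)$ we find

$$m(c)=\pi(A)(1+c/w_*),\qquad1-e(c)/w_*=p(A)(1+c/w_*).$$

Apply theorem 2 with $c_1=\max(c,4)$, and use $\sigma_\pi^2\le\sigma_{IS}^2/w_*$. This gives

$$m(c_1)\sigma^2\ge\sigma_{IS}^2-e(c_1)\sigma_\pi^2\ge(1-e(c)/w_*)\sigma^2_{IS}.$$

Consequently

$$\Gamma\le\frac{m(c_1)}{m(c)}\cdot\frac{\pi(A)}{p(A)}\le\frac{m(c_1)}{m(c)}\,\gamma.$$

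Since $m(c)\ge1$ and $m(4)\le5$, this completes the proof of (i). The condition in (iii) says that $\nu(w\ge4)\ge w_*$. Then $c\ge4$ and $c_1=c$, which proves (iii).

If $p=\pi$, theorem 1 gives $\Gamma\le1=\gamma$. Otherwise, choose $A^c\subset\{w<1\}$ with $0<p(A^c)\le1/2$. Then $\pi(A)>p(A)\ge w_*p(A^c)$, so that $\Gamma\ge\gamma>1$. This proves (iv). •

The condition in (iii) holds whenever $\pi(w\ge4)\ge1/2$, since $w_*p\le\pi$. For proposals close to the target, theorem 1 supplements the upper bounds in (i): if $w_*>1/2$, then $\Gamma\le w^*/(2w_*-1)$.

Example 3. Let $\pi$ be the standard normal density in dimension $k$, and let $p$ be the centered normal density with covariance matrix $s^2I$, where $s>1$. Then $w_*=0$ and $w^*=s^k$. If $s^k\ge4$, the maximal gain is exactly $s^k$. By contrast, example 1 shows that no chain of the Hastings type has a gain above 1.

## 5 Concluding remarks

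The identity between expected integer weights and importance weights holds for all GIC's, but it does not imply that importance sampling is more efficient. The weights of different candidates are dependent. Without the Hastings symmetry, this dependence can be arranged to reduce the variance whenever $p\ne\pi$. Theorems 1 and 2 limit the reduction for all acceptance rules at once.

The chains of theorem 3 are meant to locate this limit, and are not practical algorithms. They require the probabilities of the sets in the cycle, they may mix very slowly, and the function $h$ is chosen together with the chain. We have not determined the best GIC for a prescribed function.

The exact value of $\Gamma$ remains open for general pairs outside the conditions of theorem 4 (ii) and (iii). For instance, if $w_*=0$ and $w^*<4$, we have only proved $w^*\le\Gamma\le4$. The restriction $c\ge4$ in theorem 2 enters through the bound $\int vp\le1/4$ and the constants in lemma 3, and we know of no counterexample for smaller $c$. We conjecture that theorem 2 holds for every $c>0$. Theorem 1 confirms this when $p=\pi$. By the proof of theorem 4, the conjecture would give $\Gamma=\gamma$ for every target and proposal.
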